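# Two double inertial algorithms for variational inequalities on Hadamard manifolds: counterexamples and a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Abass, Li and Oyewole stated that two double inertial algorithms converge, from any starting points, for every solvable variational inequality with a pseudomonotone, uniformly continuous vector field on a Hadamard manifold. Both statements are false, even for smooth Lipschitz fields and without constraints. Their projection and contraction algorithm can escape to infinity in the hyperbolic plane $\mathbb H^2$, and their Tseng-type algorithm can oscillate in $\mathbb H^2\times\mathbb R$. We give one short proof of a corrected theorem for the unchanged algorithms. Both original statements hold on flat manifolds, and the second holds in constant curvature. On any Hadamard manifold, both hold under an explicit condition linking the parameters to a region that contains the iterates and a solution. They also hold, with no extra condition on the parameters, for starting points close enough to a solution.

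*MSC:* 47J25, 65K15, 53C20

*Keywords:* Variational inequality problem; Double inertial; Uniformly continuous; Hadamard manifold; Counterexample

## 1. Introduction

Let $\mathbb D$ be a closed convex subset of a Hilbert space. The variational inequality problem for an operator $F$ asks for $q\in\mathbb D$ with $\langle Fq,p-q\rangle\ge0$ for all $p\in\mathbb D$. Two classical methods begin an iteration at a point $u$ by computing
$$z=\mathrm{Proj}_{\mathbb D}(u-\lambda Fu),\qquad y=u-z-\lambda(Fu-Fz).$$
Tseng's method [1] then moves to $u-y$. He's projection and contraction method [2] moves to $u-\tau\langle u-z,y\rangle y/\|y\|^2$, where $0<\tau<2$. Liu and Yang [3] equipped Tseng's method with a nonmonotone adaptive step size. Wang, Liu and Yang [4] analyzed that rule for uniformly continuous operators, where the step sizes may tend to zero.

Németh [5] carried the problem over to a Hadamard manifold $\mathcal B$. Write $\log_p=\exp_p^{-1}$. Given a closed convex set $\mathbb D\subset\mathcal B$ and a vector field $F$, one seeks $q\in\mathbb D$ such that
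$$\langle Fq,\log_qp\rangle\ge0\qquad\forall p\in\mathbb D.\tag{1.1}$$
We write $S$ for the solution set. Riemannian extragradient methods for Lipschitz problems were analyzed by Zhang, Zhang and Sra [6] and by Hu et al. [7], with constants that depend on curvature. Kristály et al. [8] showed that several Euclidean properties used in the literature on Hadamard manifolds force the manifold to be flat.

Tan, Abass, Li and Oyewole [9] combined the methods of He and Tseng with two inertial steps and the adaptive step size (Algorithms 3.1 and 3.2 below). Their Theorems 3.1 and 3.2 assert convergence on every Hadamard manifold, from all starting points, whenever $F$ is pseudomonotone and uniformly continuous, $S\neq\emptyset$, and the parameter sequences are summable.

Our aim was a simpler proof of these theorems. **No proof at full strength exists, because both theorems are false** (Examples 4.1 and 4.2). Keeping the algorithms and the assumptions of [9], we prove convergence in each of the following cases:

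- $\mathcal B$ is flat, as in the numerical example of [9];
- $\mathcal B$ has constant curvature and Algorithm 3.2 is used;
- the iterates and a solution lie in a convex region for which the explicit condition (3.8) holds;
- the starting points are close enough to a solution.

The convergence proof treats both algorithms together. It rests on two lemmas, constructs no comparison triangles, and uses no result of [9].

Two of its ideas appear in [4], for Tseng's method without inertia in Hilbert space. These are to pay for bad iterations with the decrease of the step size, and to find a solution along the iterations where the step size drops. Without constraints, the Tseng step is the corrected extragradient step of [6], and our estimate for it in variable curvature uses the same two-sided comparison. The authors of [6] also remark that their dependence on curvature disappears when the two curvature bounds coincide.

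Section 2 collects the geometry that we need. Section 3 proves the convergence theorems, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathcal B$ is a finite-dimensional Hadamard manifold with distance $d$. We write $P_{p,q}:T_q\mathcal B\to T_p\mathcal B$ for parallel transport along the geodesic from $q$ to $p$. It is an isometry, it depends smoothly on $(p,q)$, and $P_{p,q}\log_qp=-\log_pq$.

**Definition 2.1.** A vector field $F$ is *pseudomonotone* on a set if $\langle Fp,\log_pq\rangle\ge0$ implies $\langle Fq,\log_qp\rangle\le0$ for all $p,q$ in the set. It is *uniformly continuous* on the set if $\|P_{p,q}Fq-Fp\|\to0$ uniformly as $d(p,q)\to0$.

A field $F$ is *monotone* if $\langle F,\dot\gamma\rangle$ is nondecreasing along every geodesic $\gamma$. Gradients of smooth convex functions, Killing fields, and sums of these are monotone. A monotone field multiplied by a positive function is pseudomonotone. A smooth field with bounded covariant derivative is Lipschitz, hence uniformly continuous.

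We use the standard Hessian comparison theorem [10] in the following form. The function $h_q(p)=\frac12d^2(p,q)$ is smooth in $(p,q)$, and $\operatorname{grad}h_q(p)=-\log_pq$. We have $\operatorname{Hess}h_q(p)\ge I$, with equality if $p=q$ or if $\mathcal B$ is flat. If the sectional curvature is at least $-\kappa^2$, then $\operatorname{Hess}h_q(p)\le\kappa r\coth(\kappa r)I$, where $r=d(p,q)$.

**Definition 2.2.** A number $\zeta\ge1$ is a *distortion bound* for a closed convex set $\Omega$ if $\operatorname{Hess}h_q(p)\le\zeta I$ for all $p,q\in\Omega$.

Constants of this kind are standard in Riemannian optimization [11,12]. A flat manifold has distortion bound $1$. If the curvature is at least $-\kappa^2$, a closed convex set of diameter $\Delta$ has distortion bound $\kappa\Delta\coth(\kappa\Delta)$. On any Hadamard manifold, small balls about a given point have distortion bounds arbitrarily close to $1$.

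For $p,x,q\in\Omega$, Taylor's formula for $h_q$ on the geodesic from $p$ to $x$ gives
$$d^2(p,x)\le d^2(x,q)-d^2(p,q)+2\langle\log_px,\log_pq\rangle\le\zeta\,d^2(p,x).\tag{2.1}$$
The left inequality holds on all of $\mathcal B$. It says that $\|\log_px-\log_pq\|\le d(x,q)$.

## 3. Main result

We first restate the two algorithms of [9].

**Algorithm 3.1** (projection and contraction type). Choose $\lambda_1>0$, $\mu\in(0,1)$, $\tau\in(0,2)$, positive sequences $\{\beta_k\},\{\delta_k\},\{\theta_k\}$, and $w_0,w_1\in\mathcal B$. For $k\ge1$ perform the following steps.

*Step 1.* Put
$$v_k=\exp_{w_k}(-\beta_k\log_{w_k}w_{k-1}),\qquad u_k=\exp_{v_k}(-\delta_k\log_{v_k}w_{k-1}).$$

*Step 2.* Take $z_k\in\mathbb D$ with
$$\langle\log_{z_k}u_k-\lambda_kP_{z_k,u_k}Fu_k,\ \log_{z_k}p\rangle\le0\qquad\forall p\in\mathbb D,\tag{3.1}$$
and put
$$a_k=\log_{z_k}u_k,\qquad b_k=\lambda_k(P_{z_k,u_k}Fu_k-Fz_k),\qquad y_k=a_k-b_k.$$

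*Step 3.* Put
$$w_{k+1}=\exp_{u_k}\Big(-\tau\frac{\langle a_k,y_k\rangle}{\|y_k\|^2}P_{u_k,z_k}y_k\Big),$$
with $w_{k+1}=u_k$ if $y_k=0$. Set
$$\lambda_{k+1}=\min\{\mu\lambda_k\|a_k\|/\|b_k\|,\ \lambda_k+\theta_k\},\tag{3.2}$$
where the first entry is omitted if $b_k=0$.

**Algorithm 3.2** (Tseng type). Proceed in the same way, but with $w_{k+1}=\exp_{z_k}b_k$.

A *run* is an infinite sequence generated by these rules, with any choice of $z_k$ satisfying (3.1). If $u_k=z_k$, then $u_k\in S$ by (3.1) and one may stop. Nothing below requires stopping.

**Assumption 3.1.**

- (A1) $F$ is pseudomonotone on $\mathbb D$. It is defined and uniformly continuous on a closed convex set $C\supset\mathbb D$ containing the points $u_k$.
- (A2) $S\ne\emptyset$.
- (A3) The sequences $\{\beta_k\},\{\delta_k\},\{\theta_k\}$ are summable.

In [9], $F$ is given on $\mathbb D$ but is evaluated at $u_k$. The set $C$ covers both natural readings, $C=\mathbb D$ and $C=\mathcal B$.

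We record two immediate consequences of the definitions. The points $w_{k-1},w_k,v_k,u_k$ lie in this order on one geodesic, so
$$u_k=\exp_{w_k}(-\alpha_k\log_{w_k}w_{k-1}),\qquad\alpha_k:=\beta_k+\delta_k+\beta_k\delta_k.\tag{3.3}$$
By (A3), $\Gamma:=\prod_k(1+2\alpha_k)$ is finite. Next, (3.1) can be written as
$$\langle y_k,\log_{z_k}p\rangle\le\lambda_k\langle Fz_k,\log_{z_k}p\rangle\qquad\forall p\in\mathbb D,\tag{3.4}$$
so pseudomonotonicity gives
$$\langle y_k,\log_{z_k}q\rangle\le0\qquad\forall q\in S.\tag{3.5}$$

Fix $\nu\in(\mu,1)$. Call $k$ *regular* if $\|b_k\|\le\nu\|a_k\|$, and *exceptional* otherwise. Put $\varepsilon_k=0$ for regular $k$ and $\varepsilon_k=2\|b_k\|/\nu$ for exceptional $k$. In both algorithms $d(w_{k+1},u_k)\le2\max\{\|a_k\|,\|b_k\|\}$. Therefore
$$\|a_k\|\le\varepsilon_k\quad\text{and}\quad d(w_{k+1},u_k)\le\varepsilon_k\qquad\text{for exceptional }k.\tag{3.6}$$

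The first lemma shows that the exceptional steps have finite total length. The second shows that regular steps approach the solutions.

**Lemma 3.1.** *Let Assumption 3.1 hold. The sequence $\Lambda_k=\lambda_k+\sum_{j\ge k}\theta_j$ is nonincreasing. There is $\eta_0>0$, depending only on $F$ and $\nu$, such that every exceptional $k$ satisfies*
$$\lambda_k\le\frac{\nu}{\nu-\mu}(\Lambda_k-\Lambda_{k+1}),\qquad\text{and}\qquad\varepsilon_k\le\frac{4\lambda_k}{\nu}\ \text{ if }\lambda_k\le\eta_0.\tag{3.7}$$
*In particular, $\sum_k\varepsilon_k<\infty$.*

**Proof.** By (3.2), $\Lambda_k-\Lambda_{k+1}=\lambda_k+\theta_k-\lambda_{k+1}\ge0$. For exceptional $k$, (3.2) also gives $\lambda_{k+1}\le\mu\lambda_k/\nu$. This proves the first inequality.

Choose $L>0$ such that $\|P_{p,q}Fq-Fp\|\le1$ whenever $p,q\in C$ and $d(p,q)\le1/L$. Cutting the geodesic from $z_k$ to $u_k$ into pieces of length at most $1/L$ gives $\|b_k\|\le\lambda_k(1+L\|a_k\|)$. If $k$ is exceptional and $\lambda_k\le\eta_0:=\nu/(2L)$, it follows that $\|b_k\|\le\lambda_k+\|b_k\|/2$. This proves the second inequality.

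By the first inequality, the $\lambda_k$ with $k$ exceptional are summable. Hence the second applies to all but finitely many exceptional $k$, and $\sum\varepsilon_k<\infty$. □

Curvature enters through the following condition on a distortion bound $\zeta$:
$$\begin{cases}\zeta\tau+(\zeta-1)\Big(\dfrac1{\sqrt{1-\mu^2}}-1\Big)<2&\text{for Algorithm 3.1},\\[2mm]\zeta\mu^2<1&\text{for Algorithm 3.2}.\end{cases}\tag{3.8}$$
For $\zeta=1$ it reduces to $\tau<2$ or $\mu<1$, and so is automatic. Whenever (3.8) is assumed, we take $\nu$ so close to $\mu$ that (3.8) also holds with $\nu$ in place of $\mu$.

**Lemma 3.2.** *Let Assumption 3.1 hold, and consider either of the following settings.*

(a) *$\Omega$ is a closed convex set with a distortion bound satisfying (3.8), and $\psi(t)=t^2$.*

(b) *$\Omega=\mathcal B$ has constant curvature $-\kappa^2<0$, Algorithm 3.2 is used, and $\psi(t)=\cosh\kappa t$.*

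*Then there is $c>0$ such that*
$$\psi(d(w_{k+1},q))\le\psi(d(u_k,q))-c\|a_k\|^2\tag{3.9}$$
*whenever $k$ is regular, $q\in S\cap\Omega$, and $u_k,z_k,w_{k+1}\in\Omega$.*

**Proof.** We drop the index $k$ and write $w=w_{k+1}$. If $a=0$, then $w=u$, so assume $a\ne0$.

*Setting (a), Algorithm 3.2.* Apply (2.1) with $p=z$, using the upper bound for $x=w$ and the lower bound for $x=u$. Subtracting and using (3.5), we get
$$d^2(w,q)-d^2(u,q)\le\zeta\|b\|^2-\|a\|^2+2\langle y,\log_zq\rangle\le-(1-\zeta\nu^2)\|a\|^2.$$

*Setting (a), Algorithm 3.1.* Since $\|a-y\|\le\nu\|a\|$, we have $y\neq0$, and the unit vectors $e=a/\|a\|$ and $n=y/\|y\|$ satisfy $\gamma:=\langle e,n\rangle\ge\sqrt{1-\nu^2}$. Step 3 reads $\log_uw=-\tau\gamma\|a\|P_{u,z}n$.

Integrate $\operatorname{Hess}h_q$ in a parallel frame along the geodesic from $z$ to $u$. This gives
$$P_{z,u}\log_uq=\log_zq-a-Qa,$$
where $Q$ is symmetric and $0\le Q\le(\zeta-1)I$. By polarization,
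$$4\langle Qe,n\rangle\ge-\langle Q(e-n),e-n\rangle\ge-2(\zeta-1)(1-\gamma).$$
Together with (3.5), this yields
$$\langle n,P_{z,u}\log_uq\rangle\le-\|a\|\big(\gamma-\tfrac12(\zeta-1)(1-\gamma)\big).$$
The upper bound in (2.1), with $p=u$ and $x=w$, now gives
$$d^2(w,q)-d^2(u,q)\le-\tau\gamma^2\big[2-\zeta\tau-(\zeta-1)(\gamma^{-1}-1)\big]\|a\|^2.$$
Since $\gamma\ge\sqrt{1-\nu^2}$, inequality (3.9) follows from the choice of $\nu$.

*Setting (b).* We use only (3.5) and $\|b\|\le\nu\|a\|$, so we may rescale the metric to make $\kappa=1$. Put $r=d(z,q)$ and $e=r^{-1}\log_zq$, with $e=0$ if $r=0$. By (3.5),
$$s:=\langle a,e\rangle\le\langle b,e\rangle\le\|b\|.$$
Let $\chi(t)=(\sinh t)/t$, with $\chi(0)=1$, and let $g(t)=\cosh r\cosh t-s\chi(t)\sinh r$. The hyperbolic law of cosines gives
$$\cosh d(u,q)=g(\|a\|),\qquad\cosh d(w,q)\le g(\|b\|).$$
We have $0\le t\chi'(t)=\cosh t-\chi(t)\le\sinh t$, so $0\le\chi'\le\chi$. Hence, for $t\ge\|b\|$,
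$$g'(t)\ge(t-\|b\|)\chi(t)\cosh r\ge t-\|b\|.$$
Integration gives $g(\|a\|)-g(\|b\|)\ge\frac12(1-\nu)^2\|a\|^2$. □

**Theorem 3.1.** *Let Assumption 3.1 hold. A run $\{w_k\}$ of Algorithm 3.1 or 3.2 converges to a point of $S$ in each of the following cases.*

(i) *$\mathcal B$ is flat.*

(ii) *$\mathcal B$ has constant negative curvature and Algorithm 3.2 is used.*

(iii) *All the points $u_k,z_k,w_k$ and at least one solution lie in a closed convex set $\Omega$ with a distortion bound satisfying (3.8).*

**Proof.** In cases (i) and (ii) take $\Omega=\mathcal B$, so that Lemma 3.2 applies in all three cases. Let $q\in S\cap\Omega$ and put $m_k=\max\{d(w_k,q),d(w_{k-1},q)\}$. By (3.3), $d(u_k,w_k)\le2\alpha_km_k$. By (3.6) and (3.9),
$$d(w_{k+1},q)\le d(u_k,q)+\varepsilon_k\le d(w_k,q)+2\alpha_km_k+\varepsilon_k.\tag{3.10}$$
Thus $m_{k+1}\le(1+2\alpha_k)m_k+\varepsilon_k$, and so $m_k\le\Gamma(m_1+\sum_j\varepsilon_j)$, which is finite by Lemma 3.1. The last two terms of (3.10) are therefore summable. It follows that $d(w_k,q)$ converges and that $d(u_k,w_k)\to0$.

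In particular, $d(u_k,q)$ and $d(w_{k+1},q)$ have the same limit. Hence $\|a_k\|\to0$, by (3.9) for regular $k$ and by (3.6) for exceptional $k$. Uniform continuity then gives $\|b_k\|/\lambda_k\to0$.

We claim that $\|a_k\|/\lambda_k\to0$ along a subsequence. This is clear if $\{\lambda_k\}$ is eventually nondecreasing. Otherwise $\lambda_{k+1}<\lambda_k$ for infinitely many $k$. For these $k$, (3.2) gives $\mu\|a_k\|<\|b_k\|$, which proves the claim.

Along this subsequence $\|y_k\|/\lambda_k\to0$. Since $\{z_k\}$ is bounded, we may also assume that $z_k\to\bar q\in\mathbb D\cap\Omega$ along it. Dividing (3.4) by $\lambda_k$ and passing to the limit shows that $\bar q\in S$. By the first paragraph, $d(w_k,\bar q)$ converges. Its limit is $0$, because $d(w_k,z_k)\to0$. □

The hypothesis in (iii) concerns the whole run. We now show that it holds automatically for runs that start near a solution.

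**Theorem 3.2.** *Let $\mathcal B$ be any Hadamard manifold, let Assumption 3.1 hold, and fix the parameters of either algorithm. For every $q\in S$ there is $\rho>0$ such that every run with $d(w_0,q)\le\rho$ and $d(w_1,q)\le\rho$ converges to a point of $S$.*

**Proof.** *A single step.* Consider triples $(u,z,w)$ produced by Steps 2 and 3 from a point $u\in C$ with a step size $\lambda\in(0,\Lambda_1]$. We show that $z,w\to q$ as $u\to q$, uniformly in $\lambda$. By (3.1),
$$\langle\log_zu,\log_zq\rangle\le\lambda\langle P_{z,u}Fu,\log_zq\rangle.$$
Since $\|\log_zu-\log_zq\|\le d(u,q)$, this implies $d(z,q)\le d(u,q)+\Lambda_1\|Fu\|$. So $z$ stays bounded as $u\to q$. Any cluster point $(\bar z,\bar\lambda)$ of $(z,\lambda)$ satisfies
$$d^2(\bar z,q)\le-\bar\lambda\langle Fq,\log_q\bar z\rangle\le0.$$
Hence $z\to q$. Then $\|a\|,\|b\|\to0$, and so $w\to q$.

Let $\Phi(t)$ be the supremum of $t$, $d(z,q)$ and $d(w,q)$ over all such triples with $d(u,q)\le t$. Then $\Phi$ is nondecreasing, and $\Phi(t)\to0$ as $t\to0$.

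Choose a closed ball $\Omega$ about $q$ with a distortion bound satisfying (3.8). Choose $r>0$ such that $\Phi(r)$ is at most its radius. With $m_k$ as above, we have $d(u_k,q)\le(1+2\alpha_k)m_k$ and
$$\begin{aligned}m_{k+1}&\le\Phi((1+2\alpha_k)m_k)&&\text{always},\\ m_{k+1}&\le(1+2\alpha_k)m_k+\varepsilon_k&&\text{if }d(u_k,q)\le r.\end{aligned}\tag{3.11}$$

*The exceptional steps.* Choose $\eta\in(0,\eta_0]$ with $4\eta/(\nu-\mu)\le r/(2\Gamma)$. Call an exceptional index $k$ *early* if $\Lambda_k>\eta$, and *late* otherwise. All early indices precede all late ones. By (3.7), the late $\varepsilon_k$ sum to at most $r/(2\Gamma)$.

Once $\sum_{j\ge k}\theta_j\le\eta/2$, every early index has $\lambda_k>\eta/2$. By (3.7), the number of early indices is therefore bounded by an integer $N$ that does not depend on the run.

*Confinement.* Let $G(t)=\Phi(\Gamma t)$. Choose $\rho>0$ such that the $N$-fold iterate of $G$ satisfies $G^N(\rho)\le r/(2\Gamma)$. We prove by induction that $d(u_k,q)\le r$ for all $k$.

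Assume this for all indices below $k$. Let $n\le k$ be the successor of the last early index below $k$, with $n=1$ if there is none. Each index below $n$ is early or regular. Use the first line of (3.11) at the early indices and the second at the regular ones. This gives $m_n\le G^N(\rho)$. From $n$ onward, the second line gives
$$d(u_k,q)\le(1+2\alpha_k)m_k\le\Gamma\Big(m_n+\frac r{2\Gamma}\Big)\le r.$$
Thus the run stays in $\Omega$, and Theorem 3.1(iii) applies. □

**Remark 3.1.** We have not used the positive lower bound for $\lambda_k$ asserted in [9, Lemma 3.1]. To see why, take $\mathbb D=\mathcal B=\mathbb R$ and $Fx=\operatorname{sgn}(x)\sqrt{|x|}$. The proof of Theorem 3.1 gives $u_k,z_k\to0$. So in any run with $u_k\ne z_k$ for all $k$,
$$\lambda_{k+1}\le\mu|u_k-z_k|/|Fu_k-Fz_k|\to0.$$

## 4. Counterexamples

In both examples $C=\mathbb D=\mathcal B$, so there is no ambiguity about the domain of $F$. The solutions are the zeros of $F$, and (3.1) has exactly one solution:
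$$z_k=\exp_{u_k}(-\lambda_kFu_k),\qquad a_k=\lambda_kP_{z_k,u_k}Fu_k,\qquad y_k=\lambda_kFz_k.\tag{4.1}$$
The hyperbolic plane $\mathbb H^2$ has curvature $-1$.

**Example 4.1** (Theorem 3.1 of [9] is false). *Let $\mu\in(0,1)$, $\tau\in(0,2)$ and positive summable sequences $\{\beta_k\},\{\delta_k\},\{\theta_k\}$ be given. There are a smooth, $1$-Lipschitz, pseudomonotone field on $\mathbb H^2$ with exactly one zero $o$, and a number $\lambda_1>0$, with the following property. If $w_0=w_1$ is far enough from $o$, then Algorithm 3.1 gives $d(w_k,o)\to\infty$.*

**Proof.** *The field.* Use polar coordinates $(r,\vartheta)$ about $o$. Let $R_\omega$ rotate each tangent plane through an angle $\omega\in(0,\pi/2)$, and put
$$F=R_\omega\operatorname{grad}(\ln\cosh r)=(\tanh r)R_\omega\partial_r.$$
This field is smooth and vanishes only at $o$. It is $1$-Lipschitz, because $R_\omega$ is parallel and $\operatorname{Hess}(\ln\cosh r)$ has eigenvalues $1/\cosh^2r$ and $1$. It is pseudomonotone, because
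$$(\cosh r)F=\cos\omega\,\operatorname{grad}\cosh r+\sin\omega\,\partial_\vartheta$$
is the gradient of a convex function plus a Killing field.

Put $\Theta=\sum\theta_k$ and $\varphi_*=2\arctan(\mu e^{-\Theta}/4)$. Recall that $\Lambda_1=\lambda_1+\Theta$, and define $\omega$ by $\tan(\omega/2)=\mu e^{-\Lambda_1}/4$. Since $\varphi_*$ does not depend on $\lambda_1$, we can fix $\lambda_1$ so large that
$$\omega\le\varphi_*/4,\qquad\tau\lambda_1/2+2\ln\sin(\varphi_*/4)\ge2.\tag{4.2}$$

*Geodesics far from $o$.* Along a unit speed geodesic, let $\varphi(s)$ be the oriented angle from $-\partial_r$ to the velocity. The geodesic equations are
$$r'=-\cos\varphi,\qquad\varphi'=\coth r\,\sin\varphi.$$
Let $r(0)\to\infty$. Then $\coth r\to1$ uniformly for bounded $s$. So $\varphi(s)$ and $r(s)-r(0)$ converge, uniformly in $\varphi(0)$ and in bounded $s$, to the solution of the system with $\coth r$ replaced by $1$. For $|\varphi(0)|<\pi$, that solution is
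$$\tan\frac{\varphi(s)}2=e^s\tan\frac{\varphi(0)}2,\qquad r(s)-r(0)=\ln\Big(e^s\sin^2\frac{\varphi(0)}2+e^{-s}\cos^2\frac{\varphi(0)}2\Big).\tag{4.3}$$

*One iteration.* Apply Steps 2 and 3 at a point $u$ with $\lambda\in[\lambda_1,\Lambda_1]$, obtaining $z$ and $w$. The limits below are taken as $r(u)\to\infty$, and they are uniform in $\lambda$.

By (4.1), the geodesic from $u$ to $z$ starts at angle $\omega$, and its length tends to $\lambda$. By (4.3), its final angle tends to
$$\bar\varphi=2\arctan(\mu e^{\lambda-\Lambda_1}/4)\in[\varphi_*,\mu/2].$$
At $z$, the vector $-a$ points along this geodesic, while $-y=-\lambda Fz$ has angle $\omega$. Both lengths tend to $\lambda$. With $\sigma=\bar\varphi-\omega\in(0,\mu/2)$, we obtain
$$\|b\|/\|a\|\to2\sin(\sigma/2)<\mu/2.$$
Parallel transport preserves oriented angles with the geodesic. Hence the initial angle of the geodesic from $u$ to $w$ tends to $\omega-\sigma$, and its length tends to $\tau\lambda\cos\sigma\ge\tau\lambda_1/2$. Moreover $\sigma-\omega\in[\varphi_*/2,1/2]$. By (4.3) and (4.2), the limit of $r(w)-r(u)$ is at least $2$.

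There is therefore $r_0>0$ such that, for all $\lambda\in[\lambda_1,\Lambda_1]$,
$$r(u)\ge r_0\quad\Longrightarrow\quad\|b\|\le\mu\|a\|\ \text{ and }\ r(w)\ge r(u)+1.\tag{4.4}$$

*The run.* Since $\|F\|\le1$, we always have
$$d(w_{k+1},w_k)\le\alpha_kd(w_k,w_{k-1})+2\Lambda_1.$$
If $w_0=w_1$, induction gives $d(w_k,w_{k-1})\le2\Lambda_1\prod_{j<k}(1+\alpha_j)$. Therefore
$$\sum_kd(u_k,w_k)\le E:=2\Lambda_1\Gamma\sum_k\alpha_k,$$
and $E$ does not depend on the starting point.

Take $r(w_1)\ge r_0+E$. By (3.2), the inequality $\|b_k\|\le\mu\|a_k\|$ implies $\lambda_{k+1}\ge\lambda_k$. Induction with (4.4) now gives $\lambda_k\in[\lambda_1,\Lambda_1]$ and
$$r(u_k)\ge r(w_1)+(k-1)-\sum_{j\le k}d(u_j,w_j)\ge r_0+k-1.$$
So $u_k\ne z_k$ for all $k$, and $r(w_{k+1})\ge r_0+k\to\infty$. □

**Remark 4.1.** Inequality (4.4) contradicts [9, Lemma 3.3]. The proof of that lemma treats the vertices of several comparison triangles as one planar configuration that obeys the Euclidean update formulas. A comparison triangle is guaranteed to preserve only its own three side lengths.

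By Theorem 3.1, a counterexample for Algorithm 3.2 must have nonconstant curvature.

**Example 4.2** (Theorem 3.2 of [9] is false). *On $\mathbb H^2\times\mathbb R$ there is a smooth, Lipschitz, pseudomonotone field with $S\ne\emptyset$ for which a run of Algorithm 3.2 has two distinct cluster points. The run uses $\mu=0.99$ and positive summable sequences $\{\beta_k\},\{\delta_k\},\{\theta_k\}$.*

**Proof.** We build a cycle of length two for the iteration without inertia, and then a true run that approaches it. Throughout, $\{i,j\}=\{1,2\}$.

*Four points.* Take $p_1,p_2\in\mathbb H^2$ at distance $4$. At each $p_i$ erect a perpendicular of length $4$ to the line $p_1p_2$, both on the same side, and call its endpoint $x_j$. Then $d(p_i,x_j)=4$, and $A:=d(p_i,x_i)$ satisfies $\cosh A=\cosh^24$. Hence
$$7.3<8-\ln2<A<8.$$
Put $t_1=3$, $t_2=-3$, $U_i=(x_i,t_i)$ and $Z_i=(p_i,t_i)$. Then
$$d(Z_i,U_i)=A,\qquad d(Z_i,U_j)=d(Z_i,Z_j)=\sqrt{52}<7.22<\mu A.\tag{4.5}$$
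Define
$$n_i=\log_{Z_i}U_i-\log_{Z_i}U_j=(\xi_i,2t_i),\qquad\xi_i=\log_{p_i}x_i-\log_{p_i}x_j\ne0.$$
The angle at $p_i$ between $x_i$ and $x_j$ is acute, so $\|\xi_i\|^2\le A^2+16<81$.

*The field.* Let $B_i$ be the Busemann function on $\mathbb H^2$ with $B_i(p_i)=0$ and gradient $\xi_i/\|\xi_i\|$ at $p_i$. In a suitable upper half-plane model, it is minus the logarithm of the height. It is smooth, convex and $1$-Lipschitz, and its Hessian is bounded. For $K>0$, consider the four convex functions
$$g_i(x,t)=\|\xi_i\|B_i(x)+2t_i(t-t_i),\qquad f_i=K\big(d(\cdot,Z_i)-7.25\big)\qquad(i=1,2).$$
We have
$$g_i(Z_i)=0,\qquad\operatorname{grad}g_i(Z_i)=n_i,\qquad g_i(Z_j)\le4\|\xi_i\|-36<0.$$
Together with (4.5), this shows that $g_i$ is strictly the largest of the four functions at $Z_i$. Fix $K$ so large that $f_i$ is strictly the largest at $U_i$, for $i=1,2$.

We smooth the maximum in the standard way (cf. [13, Ch. I]). Let $M$ be the convolution of $\max:\mathbb R^4\to\mathbb R$ with a smooth, even probability density of small support. Then $M$ is smooth, convex and nondecreasing in each variable, with bounded first and second derivatives. Also $M\ge\max$, with equality wherever one coordinate exceeds the others by a small fixed margin.

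Put $f=M(g_1,g_2,f_1,f_2)$. If the support is small enough, then $f=g_i$ near $Z_i$ and $f=f_i$ near $U_i$. So $f$ is smooth, convex and coercive. Its gradient and Hessian are bounded, since $\operatorname{Hess}d(\cdot,Z_i)$ is bounded away from $Z_i$.

Choose a smooth function $\phi>0$ that equals $d(\cdot,Z_i)/K$ near each $U_i$, and equals $1$ near $Z_1,Z_2$ and outside a compact set. The field $F=\phi\operatorname{grad}f$ is smooth, Lipschitz and pseudomonotone. It vanishes at a minimizer of $f$, so $S\ne\emptyset$. Moreover,
$$FZ_i=n_i,\qquad Fu=-\log_uZ_i\quad\text{for }u\text{ near }U_i.$$

*The cycle.* By (4.1), Algorithm 3.2 has $w_{k+1}=T_{\lambda_k}(u_k)$, where
$$T_\lambda(u)=\exp_z(\log_zu-\lambda Fz),\qquad z=\exp_u(-\lambda Fu).$$
For $u$ near $U_i$ we have $T_1(u)=\exp_{Z_i}(\log_{Z_i}u-n_i)$. Thus $T_1(U_i)=U_j$, and $T_1$ is a local diffeomorphism at $U_i$. At $(\lambda,u)=(1,U_i)$ we have $\|a\|=A$ and $\|b\|=\sqrt{52}<\mu A$.

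The implicit function theorem now gives $\rho\in(0,1)$ and $N\ge1$ with the following property. For $|\lambda-1|\le\rho$ and $d(w,U_j)\le\rho$, there is a point $u=V_i(\lambda,w)$, continuous in $(\lambda,w)$, such that
$$T_\lambda(u)=w,\qquad d(u,U_i)\le N\big(|\lambda-1|+d(w,U_j)\big),\qquad\|b\|<\mu\lambda\|a\|.\tag{4.6}$$

*A run with positive parameters.* Extend $U_k$ and $V_k$ to all indices with period $2$. Put
$$\rho_k=\rho(4N)^{-k},\quad\lambda_k=1-\rho_{k+1},\quad\theta_k=\lambda_{k+1}-\lambda_k,\quad\beta_k=\delta_k=\rho_k/108.$$
The last three sequences are positive and summable, and $\alpha_k\le\rho_k/36$.

Let $X$ be the product of the closed balls $\bar B(U_k,\rho_k)$ for $k\ge0$. Given $(w_k)\in X$, define $(w_k')$ as follows. Put $w_0'=U_0$. For $k\ge1$, let $u_k=V_k(\lambda_k,w_{k+1})$, and let $w_k'$ be the point of the segment from $w_{k-1}$ to $u_k$ with
$$d(w_k',u_k)=\alpha_kd(w_{k-1},w_k').$$
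By (4.6), $d(u_k,U_k)\le2N\rho_{k+1}=\rho_k/2$. Also $d(w_{k-1},u_k)\le2+A+\sqrt{52}<18$, so $d(w_k',u_k)\le\rho_k/2$. We have thus defined a continuous map $X\to X$.

In normal coordinates, $X$ is a compact convex subset of a countable product of Euclidean spaces. The Schauder–Tychonoff theorem [14] states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Let $(w_k)$ be a fixed point of our map.

For this sequence (3.3) holds and $w_{k+1}=T_{\lambda_k}(u_k)$. By (4.6), the first entry in (3.2), when present, exceeds $1$. So (3.2) returns $\lambda_k+\theta_k=\lambda_{k+1}$. Hence $(w_k)$ is a run of Algorithm 3.2, and $a_k\ne0$ for all $k$. Its odd terms tend to $U_1$ and its even terms tend to $U_2$. □

## 5. Conclusions

The two convergence theorems of [9] fail on general Hadamard manifolds, even for smooth Lipschitz fields. Double inertia and the lack of Lipschitz continuity contribute only summable errors. The failure lies in the descent inequality for a single step, which curvature can destroy. For regular steps, this inequality holds on flat manifolds, in constant curvature for the Tseng-type algorithm, and in regions satisfying (3.8). In these cases one short argument proves convergence under Assumption 3.1. It also yields convergence of both algorithms on every Hadamard manifold for starting points close enough to a solution.

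## References

[1] Tseng P. A modified forward-backward splitting method for maximal monotone mappings. SIAM J Control Optim 2000;38:431–46.

[2] He BS. A class of projection and contraction methods for monotone variational inequalities. Appl Math Optim 1997;35:69–76.

[3] Liu H, Yang J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput Optim Appl 2020;77:491–508.

[4] Wang M, Liu H, Yang J. Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators. 2025, arXiv:2506.07349.

[5] Németh SZ. Variational inequalities on Hadamard manifolds. Nonlinear Anal 2003;52:1491–8.

[6] Zhang P, Zhang J, Sra S. Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. 2022, arXiv:2202.06950.

[7] Hu Z, Wang G, Wang X, Wibisono A, Abernethy J, Tao M. Extragradient type methods for Riemannian variational inequality problems. In: AISTATS 2024. PMLR 238:2080–8.

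[8] Kristály A, Li C, López-Acedo G, Nicolae A. What do 'convexities' imply on Hadamard manifolds? J Optim Theory Appl 2016;170:1068–74.

[9] Tan B, Abass HA, Li S, Oyewole OK. Two accelerated double inertial algorithms for variational inequalities on Hadamard manifolds. Commun Nonlinear Sci Numer Simul 2025;145:108734.

[10] Sakai T. Riemannian geometry. Transl Math Monogr, vol. 149. Providence: Amer Math Soc; 1996.

[11] Zhang H, Sra S. First-order methods for geodesically convex optimization. In: COLT 2016. PMLR 49.

[12] Alimisis F, Orvieto A, Bécigneul G, Lucchi A. A continuous-time perspective for modeling acceleration in Riemannian optimization. In: AISTATS 2020. PMLR 108.

[13] Demailly JP. Complex analytic and differential geometry. Online book, Université de Grenoble; 2012.

[14] Tychonoff A. Ein Fixpunktsatz. Math Ann 1935;111:767–76.
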